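\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\RR}{\mathbb R}
\newcommand{\scrG}{\mathscr G}
\newcommand{\ep}{\epsilon}
\newcommand{\convp}{\stackrel{P_0}{\longrightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\begin{document}

\title{Semiparametric posterior limits without local expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We correct and extend the semiparametric Bernstein-von~Mises theorem of Kleijn (2013) \cite{Kleijn}. Once the posterior is localized, a non-random no-bias condition for mixtures of model densities implies that the marginal posterior for the parameter of interest merges, in total variation, with the posterior of a parametric submodel. The theorem assumes no local asymptotic normality or other limit experiment, no Donsker or entropy condition, and no parametric rate for the marginal posterior. It is applied to regular models, among them partial linear regression, and to the location of a jump, pole or zero of an unknown density. For a class of monotone densities that need not be continuous, the limit holds for every nuisance prior whose support contains a continuous truth. Counterexamples show that the rate conditions are sharp, and that the hypotheses of the theorem in \cite{Kleijn} are not sufficient.
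\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Let $X_1,X_2,\ldots$ be an i.i.d.\ sample from $P_0=P_{\theta_0,\eta_0}$ in a dominated model $\{P_{\theta,\eta}:\theta\in\Theta,\eta\in H\}$, where $\theta\in\Theta\subset\RR^k$ is of interest and $\eta$ is a nuisance parameter. A prior $\Pi$ on $\Theta\times H$ leads to the posterior
\[
 \Pi_n(A)=\int_A\prod_{i=1}^np_{\theta,\eta}(X_i)\,d\Pi(\theta,\eta)\biggm/
 \int\prod_{i=1}^np_{\theta,\eta}(X_i)\,d\Pi(\theta,\eta).
\]
In a smooth problem with efficient score $\tilde\ell$ and non-singular efficient information $\tilde I$, the Bernstein-von~Mises assertion is the total-variation limit
\begin{equation}
 \label{eq:bvm}
 \bigl\|\Pi_n\bigl(\sqrt n(\theta-\theta_0)\in\cdot\,\bigr)-N_{\tilde\Delta_n,\tilde I^{-1}}\bigr\|\convp0,
 \qquad \tilde\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\tilde I^{-1}\tilde\ell(X_i).
\end{equation}
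It makes the usual credible sets efficient confidence sets. When $\theta$ marks a singularity of the density, even parametric posteriors are not asymptotically normal, and their shape often remains random (Ibragimov and Has'minskii (1981) \cite{IH}; Ghosal, Ghosh and Samanta (1995) \cite{GGS}). An assertion that covers both situations is
\begin{equation}
 \label{eq:merge}
 \bigl\|\Pi_n(\theta\in\cdot\,)-\Pi_n^*\bigr\|\convp0,
\end{equation}
where $\Pi_n^*$ is the posterior in a suitable parametric submodel through $P_0$.

Bickel and Kleijn (2012) \cite{BK} approach (\ref{eq:bvm}) by expanding the integrated likelihood along a least-favourable submodel. Kleijn (2013) \cite{Kleijn}, whose main theorem (theorem~7.1 there) is our starting point, lets the submodel be only approximately least-favourable. He assumes stochastic local asymptotic normality (LAN) along its translates, a domination condition, bounds on prior mass and entropy, and concentration of the marginal posterior at rate $n^{-1/2}$. The last of these he regards as the hardest to verify. There is no explicit condition on how the nuisance prior varies along the submodel. Castillo (2012) \cite{CastilloBias} and Rivoirard and Rousseau (2012) \cite{RR} found that such variation can matter, and proposition~\ref{prop:sharp} below shows that the theorem is false as stated.

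General theorems that do control the prior are due to Castillo (2012) \cite{Castillo}, Castillo and Rousseau (2015) \cite{CR}, Yang, Cheng and Dunson (2015) \cite{YCD}, Ghosal and van~der~Vaart (2017) \cite[theorem~12.9]{GvdV} (see also \cite{MvdV}), and Franssen, Nguyen and van~der~Vaart (2024) \cite{FNV}. Rosa (2026) \cite{Rosa} obtains explicit bounds in the bounded-Lipschitz distance by Stein's method. These results do not assume the marginal rate. They require instead that a random remainder is small on sets that carry the posterior. This is checked uniformly over those sets, usually by Donsker or entropy arguments, and the limit is always normal. For irregular parameters, Kleijn and Knapik (2013) \cite{KK} give a general theorem. It is confined to locally asymptotically exponential (LAE) models and again assumes an entropy bound and the marginal rate. Bochkina, Rousseau, Salomond and van~der~Molen~Moris (2019) \cite{BRSM} have presented an LAE theorem for mixture priors, whose exact conditions we have not been able to compare with ours.

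Our main result, theorem~\ref{thm:main}, proves (\ref{eq:merge}) without a stochastic expansion of the likelihood. In its place stands a non-random condition: the classical no-bias condition (see Klaassen (1987) \cite{Klaassen}), imposed on \emph{mixtures} of model densities. The submodel only has to be finite-dimensional in the Hellinger metric, and the marginal rate becomes a conclusion. There are three consequences.
\begin{itemize}
\item In regular models, with the ordinary conditions on bias and prior, empirical-process hypotheses can be replaced by the requirement that a product of two $L_2$-rates is $o(n^{-1/2})$ (corollary~\ref{cor:regular}). In partial linear regression, consistency can take the place of a rate (theorem~\ref{thm:plr}).
\item For the location of a jump or pole, uniform consistency and bounded variation of the log-density ratio suffice, whatever the prior and the limit experiment. For milder singularities we find the exact nuisance rate at which this remains true (theorem~\ref{thm:loc}).
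\item The support boundary theorem of \cite{Kleijn,KK} extends from differentiable densities to classes that contain discontinuous ones, and from jumps to poles (corollary~\ref{cor:monotone}).
\end{itemize}
Localization of the posterior remains a hypothesis, except in corollary~\ref{cor:monotone}, where it is verified. We do not address the conjecture on normal mixtures in \cite{Kleijn}.

The proof compares the posterior with a product measure. Their symmetrized Kullback-Leibler divergence is a sum over the observations, so its mean can be computed by leaving one observation out. Such arguments are familiar in learning theory (Bousquet and Elisseeff (2002) \cite{BE}), where Aminian {\it et al.}\ (2021) \cite{Aminian} express the generalization error of a Gibbs measure as a symmetrized divergence. Our coordinates along a submodel follow \cite{BK,Castillo,Kleijn}.

Section~\ref{sec:sub} treats the submodel and section~\ref{sec:bias} the no-bias condition; both end with the two running examples. The main results are in section~\ref{sec:main}, and deferred proofs in section~\ref{sec:proofs}.

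\subsection*{Notation and conventions}

We write $Pf=\int f\,dP$, $\PP_n$ for the empirical measure and $\GG_n=\sqrt n(\PP_n-P_0)$. Expectation over the sample is $E$, and $\|\cdot\|_2$ is the norm of $L_2(P_0)$. We put $d_H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, and $K$ is the Kullback-Leibler divergence. Functions $g_a(x)$ of a parameter and an observation are jointly measurable, and for a measure $M$ on the parameters, $M(g)$ is the function $x\mapsto\int g_a(x)\,dM(a)$. A prior $\Pi_\Theta$ on $\Theta$ is \emph{thick} at $\theta_0$ if it has a Lebesgue density that is continuous and positive there. Nuisance priors may depend on $n$, and conditions need hold only for large $n$. Constants $C$ do not depend on $n$ or on the parameters. Throughout, $c=1/32$.

\section{Submodels and posterior concentration}
\label{sec:sub}

\subsection{Two semiparametric estimation problems}

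In both examples the prior is a product $\Pi_\Theta\times\Pi_H$ with $\Pi_\Theta$ thick at $\theta_0$.

\begin{example}[Partial linear regression]
We observe $(Y,U,V)$ with $Y=\theta U+\eta(V)+\xi$. Here $U$ is real and bounded, $V$ takes values in any measurable space, and $H$ is a linear space of bounded functions. With $g(V)=P_0(U|V)$ we assume $P_0(U-g(V))^2>0$. The error $\xi$ is independent of $(U,V)$ and has a known density $e^{-\psi}$, where $\psi''$ is bounded and Lipschitz. Normal, logistic and Student errors qualify.
\end{example}

\begin{example}[Location of a singularity]
Let $H$ be a set of Lebesgue densities on $\RR$ and $p_{\theta,\eta}(x)=\eta(x-\theta)$. We assume that for some $\gamma\in(0,2]$ and all small $|t|$,
\begin{equation}
 \label{eq:sing}
 C^{-1}|t|^\gamma\le d_H^2(P_{\theta_0+t,\eta_0},P_0)\le C|t|^\gamma,\qquad
 \int|\eta_0(x-t)-\eta_0(x)|\,dx\le C|t|^{\gamma\wedge1}.
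\end{equation}
A density of bounded variation with at least one jump has $\gamma=1$. A Gamma density with shape parameter $\gamma\in(0,2)$ satisfies (\ref{eq:sing}) with that $\gamma$; see \cite[chapter~VI]{IH}.
\end{example}

\subsection{Reference submodels}

Let $\Theta_n\subset\Theta$ be measurable and contain $\theta_0$. A \emph{reference submodel} is a family $\{Q^*_\theta:\theta\in\Theta_n\}$, possibly depending on $n$, with densities $q^*_\theta$ and $q^*_{\theta_0}=p_0$. Put $L_n(\theta)=\prod_{i\le n}(q^*_\theta/p_0)(X_i)$. The \emph{reference posterior} $\Pi_n^*$ is the probability measure on $\Theta_n$ proportional to $L_n\,d\Pi_\Theta$. Integrals over $\theta$ are over $\Theta_n$ unless indicated otherwise. We measure distances by
\[
 d_n(\theta,\theta')=\sqrt n\,d_H(Q^*_\theta,Q^*_{\theta'}),\qquad
 D_n(\theta)=1+d_n^2(\theta,\theta_0)\le1+2n,
\]
and write $B_n(\theta,t)$ for the closed $d_n$-ball of radius $t$ in $\Theta_n$.

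\begin{definition}[Doubling]
The reference submodels are \emph{doubling} if there is a constant $C_0$ such that
\[
 0<\Pi_\Theta(B_n(\theta,2t))\le C_0\,\Pi_\Theta(B_n(\theta,t))
\]
for all $n$, $\theta\in\Theta_n$ and $t>0$.
\end{definition}

This holds if $\Theta_n$ is a Euclidean ball on which the prior density lies between two positive constants, and $d_H(Q^*_\theta,Q^*_{\theta'})$ is comparable to a positive power of $\|\theta-\theta'\|$. It involves no limit experiment.

In irregular models a single observation can exclude a value of $\theta$. To limit its influence we also use the truncated ratios
\[
 w_\theta=\frac{q^*_\theta}{p_0}\vee\frac1{100},\qquad W_m(\theta)=\prod_{i\le m}w_\theta(X_i).
\]
Note that $L_n\le W_n$. The truncation does not spoil concentration.

\begin{lemma}[Concentration in the submodel]
\label{lem:ref}
Let the reference submodels be doubling and put $\pi_1=\Pi_\Theta(B_n(\theta_0,1))$. There is a $C$, depending only on $C_0$, such that for $n/2\le m\le n$,
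\begin{equation}
 \label{eq:updown}
 E\Bigl(\frac1{\pi_1}\int e^{2cD_n}W_m\,d\Pi_\Theta\Bigr)^{1/2}\le C,\qquad
 E\log\Bigl(\frac1{\pi_1}\int W_m\,d\Pi_\Theta\Bigr)\ge-21.
\end{equation}
For every $\ep>0$ and measurable $B\subset B_n(\theta_0,\ep)$,
\begin{equation}
 \label{eq:denom}
 P_0^n\Bigl(\int_BL_n\,d\Pi_\Theta<\tfrac14\Pi_\Theta(B)\Bigr)\le4\ep.
\end{equation}
Consequently $\Pi_n^*$ is well defined almost surely, and
\begin{equation}
 \label{eq:ratio}
 \Pi_n^*\bigl(e^{2cD_n}\bigr)\le\int e^{2cD_n}W_n\,d\Pi_\Theta\Bigm/\int L_n\,d\Pi_\Theta=O_{P_0}(1).
\end{equation}
\end{lemma}
\begin{proof} See section~\ref{sec:proofs}. \end{proof}

For regular problems we use a variant of a notion from \cite{Kleijn}. It concerns the reference submodel alone and not its translates.

\begin{definition}[Approximate least-favourability]
Let $\Theta_n$ be the closed ball about $\theta_0$ of radius $t_n$, with $t_n\to0$ and $\sqrt n\,t_n\to\infty$. The reference submodels are \emph{approximately least-favourable} if
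\[
 C^{-1}\|\theta-\theta'\|\le d_H(Q^*_\theta,Q^*_{\theta'})\le C\|\theta-\theta'\|
\]
on $\Theta_n$, the matrix $\tilde I=P_0\tilde\ell\tilde\ell^T$ is non-singular, and for every $h\in\RR^k$,
\[
 \int\Bigl(\sqrt n\Bigl(\sqrt{q^*_{\theta_0+h/\sqrt n}}-\sqrt{p_0}\Bigr)-\tfrac12h^T\tilde\ell\sqrt{p_0}\Bigr)^2\to0.
\]
\end{definition}

\begin{lemma}[Normality of the reference posterior]
\label{lem:normal}
If $\Pi_\Theta$ is thick at $\theta_0$, then approximately least-favourable submodels are doubling, and (\ref{eq:bvm}) holds with $\Pi_n^*$ in place of $\Pi_n$.
\end{lemma}
\begin{proof} See section~\ref{sec:proofs}. \end{proof}

\subsection{Application in examples}

\begin{example}[Partial linear regression, cont.]
Let $g_n\in H$ be uniformly bounded with $\|g_n-g\|_2\to0$. Write $t=\theta-\theta_0$ and $U_n=U-g_n(V)$, and let $Q^*_\theta=P_{\theta,\eta_0-tg_n}$ for $|t|\le t_n$, with $t_n$ as above. Under $Q^*_\theta$ the variable $\xi=Y-\theta_0U-\eta_0(V)$ is shifted by $tU_n$.

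Since $\psi(y-\lambda)\le\psi(y)-\lambda\psi'(y)+C\lambda^2$ and $e^{-\psi(y-\lambda)}$ integrates to one, we have $P_0e^{\lambda\psi'(\xi)}\le e^{C\lambda^2}$ for all $\lambda$. So $\psi'(\xi)$ has all exponential moments. In particular the shifts of $e^{-\psi}$ are differentiable in quadratic mean, and their Hellinger distance is comparable to the size of the shift on bounded sets. The $U_n$ are uniformly bounded and converge to $U-g(V)$ in $L_2$. Conditioning on $(U,V)$ shows that the submodels are approximately least-favourable, with $\tilde\ell=\psi'(\xi)(U-g(V))$.
\end{example}

\begin{example}[Location of a singularity, cont.]
Take $Q^*_\theta=P_{\theta,\eta_0}$ and $\Theta_n=[\theta_0-t_0,\theta_0+t_0]$, with $t_0\le1$ fixed and small. Then $\Pi_n^*$ is the posterior on this interval when $\eta_0$ is known. By (\ref{eq:sing}) and translation invariance the submodel is doubling, and $D_n(\theta)$ is comparable to $1+n|\theta-\theta_0|^\gamma$.
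\end{example}

\section{Semiparametric bias and factorization of the posterior}
\label{sec:bias}

\subsection{A no-bias condition for mixtures}

We work on a measurable part of $\Theta\times H$ that is parametrized, bijectively and bimeasurably, as $\{(\theta,\eta_n(\theta,\zeta)):\theta\in\Theta_n,\zeta\in Z_n\}$. We identify it with $A_n=\Theta_n\times Z_n$. The additive choice $\eta_n(\theta,\zeta)=\eta_n(\theta)+\zeta$ of \cite{Kleijn} is an example. We write $a=(\theta,\zeta)$, $a'=(\theta',\zeta')$ and $q_a=p_{\theta,\eta_n(\theta,\zeta)}$, and often suppress the dependence on $n$. Suppose that on $A_n$,
\begin{equation}
 \label{eq:prior}
 d\Pi(a)=e^{\kappa(a)}\,d\Pi_\Theta(\theta)\,d\Lambda(\zeta)
\end{equation}
for a real function $\kappa$ and a finite non-zero measure $\Lambda$. Suppose also that for every $a$,
\begin{equation}
 \label{eq:decomp}
 e^{\kappa(a)/n}q_a=q^*_\theta\,\exp(u_\zeta+r_a+s_a)\qquad P_0\text{-almost surely},
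\end{equation}
with real functions $u_\zeta,r_a,s_a$ of the observation.

If $r=s=0$, the posterior on $A_n$ is a product with first factor $\Pi_n^*$. Thus $r+s$ is the interaction between $\theta$ and $\zeta$. The term $s$ is optional: it holds whatever part of the interaction is easy to bound uniformly. For $r$, the sums $\sum_ir_a(X_i)$ need not be uniformly small. Put
\[
 f^0_a=w_\theta e^{u_\zeta},\qquad f^1_a=w_\theta e^{u_\zeta+r_a},
\]
and for a probability measure $M$ on $A_n$ define
\[
 \beta^j(M)=P_0\,\frac{M(rf^j)}{M(f^j)},\qquad j=0,1.
\]

\begin{definition}[No bias for mixtures]
We say that $r$ has \emph{mixture bias at most} $\delta_n$ if, for $j=0,1$, the quantities $\sup_aP_0f_a^j$ and $\sup_MP_0\bigl(M(|r|f^j)/M(f^j)\bigr)$ are finite for each $n$, and
\begin{equation}
 \label{eq:nobias}
 n\,|\beta^j(M)|\le\delta_n\,M(D_n)
\end{equation}
for every probability measure $M$ on $A_n$.
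\end{definition}

For a point mass, (\ref{eq:nobias}) reads $n|P_0r_a|\le\delta_nD_n(\theta)$. In smooth models this is the usual requirement that the score at a wrong nuisance value has mean $o(n^{-1/2})$. The score of a mixture is a weighted average of the form $M(rf)/M(f)$, so one may think of (\ref{eq:nobias}) as the same requirement on the convex hull of the model. Proposition~\ref{prop:sharp} shows that point masses are not enough. It is enough, however, to look at pairs of points.

\begin{lemma}[Reduction to pairs]
\label{lem:pairs}
Let $\scrG$ be a sub-$\sigma$-algebra on the sample space. Let $b$ and $\bar u_a$ be $\scrG$-measurable (jointly with $a$), with $|\bar u_a|\le b$. Put
\[
 \omega^j_{a,a'}=\exp\bigl|(\log f^j_a-\bar u_a)-(\log f^j_{a'}-\bar u_{a'})\bigr|-1.
\]
Suppose that for $j=0,1$ we have $\sup_aP_0(f^j_a+e^{2b}|r_a|)<\infty$ and, for all $a,a'\in A_n$,
\begin{equation}
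 \label{eq:pairs}
 nP_0\bigl(e^{2b}|P_0(r_a|\scrG)|\bigr)+nP_0\bigl(e^{4b}|r_a|\,\omega^j_{a,a'}\bigr)
 \le\tfrac12\delta_n\bigl(D_n(\theta)+D_n(\theta')\bigr).
\end{equation}
Then $r$ has mixture bias at most $\delta_n$.
\end{lemma}
\begin{proof} See section~\ref{sec:proofs}. \end{proof}

One may always take $\scrG$ trivial and $b=\bar u_a=0$. The left side of (\ref{eq:pairs}) is then $n|P_0r_a|+nP_0(|r_a|\omega^j_{a,a'})$, and any pair of dual norms can be used on the second term. A larger $\scrG$ helps when some statistic is sufficient for the nuisance at $\theta_0$.

\subsection{Asymptotic factorization}

For $0\le m\le n$ and $j=0,1$, define random probability measures on $A_n$ by
\[
 d\mu^j_m(a)\propto e^{cD_n(\theta)}\prod_{i\le m}f^j_a(X_i)\,d\Pi_\Theta(\theta)\,d\Lambda(\zeta).
\]
The measure $\mu_m^0$ is a product. The measure $\mu_n^1$ differs from the posterior on $A_n$ by the truncation, the term $s$ and the weight $e^{cD_n}$, which will serve to absorb $s$. Put $J_m=K(\mu^1_m,\mu^0_m)+K(\mu^0_m,\mu^1_m)$.

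\begin{theorem}[Asymptotic factorization]
\label{thm:factor}
Let $n\ge2$, let the reference submodel be doubling, and let $r$ have mixture bias at most $\delta_n\le c/2$. Then for $1\le m\le n$,
\begin{equation}
 \label{eq:identity}
 EJ_m=m\,E\bigl(\beta^1(\mu^1_{m-1})-\beta^0(\mu^0_{m-1})\bigr).
\end{equation}
Moreover $EJ_n\le C\delta_n$, where $C$ depends only on $C_0$.
\end{theorem}
\begin{proof} See section~\ref{sec:proofs}. \end{proof}

The constant depends neither on $\Lambda$ nor on the size of $Z_n$. This is why no entropy condition appears.

\subsection{Application in examples}
\label{sub:biasapp}

\begin{example}[Partial linear regression, cont.]
Use the coordinates $\eta=\eta_0-tg_n+\zeta$, with
\begin{equation}
 \label{eq:plrZ}
 Z_n\subset\{\zeta\in H:\|\zeta\|_\infty\le C,\ \|\zeta\|_2\le\rho_n\},
\end{equation}
and assume (\ref{eq:prior}). With $G(y)=\psi(y-\zeta(V))-\psi(y)$, the decomposition (\ref{eq:decomp}) holds for
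\[
 u_\zeta=-G(\xi),\qquad r_a=G(\xi)-G(\xi-tU_n),\qquad s_a=\kappa(a)/n.
\]
Apply lemma~\ref{lem:pairs} with $\scrG=\sigma(\xi,V)$, $\bar u_a=u_\zeta$ and $b=C(1+|\psi'(\xi)|)$. Both $|G'|$ and $|G''|$ are at most $C|\zeta(V)|$, and $P_0(U_n|\scrG)=(g-g_n)(V)$. Taylor's formula gives
\[
 |r_a|\le C|t||\zeta(V)|,\qquad
 |P_0(r_a|\scrG)|\le C|\zeta(V)|\bigl(|t|\,|g-g_n|(V)+t^2\bigr).
\]
Also $|\log f_a^j-u_\zeta|\le|\log(q^*_\theta/p_0)|+|r_a|\le C|t|b$, so $\omega^j_{a,a'}\le C(|t|+|t'|)e^{Cb}$. The variable $b$ is independent of $V$ and has all exponential moments. Hence the integrability condition holds, and the left side of (\ref{eq:pairs}) is at most
\[
 Cn\rho_n\bigl(|t|\,\|g-g_n\|_2+t^2+|t||t'|\bigr).
\]
The mixture bias is therefore at most $C\rho_n(1+\sqrt n\|g-g_n\|_2)$.
\end{example}

\begin{example}[Location of a singularity, cont.]
Shift so that $\theta_0=0$. Use coordinates $\eta=\eta_0e^\zeta$ with $\zeta:\RR\to\RR$, choosing one $\zeta$ for each $\eta$; then $\kappa=0$. Let $T_n\in(0,\infty]$, and suppose that every $\zeta\in Z_n$ satisfies
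\begin{equation}
 \label{eq:locZ}
 \begin{split}
 &|\zeta|\le\ep_n\text{ and $\zeta$ has total variation at most $\Gamma_n$ on }(-\infty,T_n+1],\\
 &\zeta\text{ is Lipschitz with constant $C$ on }[T_n-1,\infty).
 \end{split}
\end{equation}
If $T_n=\infty$, the first line refers to $\RR$ and the second is void. Put
\[
 \nu_n=n^{(1-1/\gamma)_+},\qquad\tau_n=\nu_n\ep_n(1+\Gamma_n),
\]
and assume $\tau_n\le1$. Note that $n|\theta|\le n|\theta|^{\gamma\wedge1}\le C\nu_nD_n(\theta)$. Take $u_\zeta(x)=\zeta(x)$, and let $r_a(x)$ and $s_a(x)$ be $\zeta(x-\theta)-\zeta(x)$ times the indicator of $x\le T_n$ and of $x>T_n$, respectively. Then (\ref{eq:decomp}) holds and
\begin{equation}
 \label{eq:locs}
 n|\PP_ns_a|\le C\nu_n\,\PP_n(T_n,\infty)\,D_n(\theta).
\end{equation}

We apply lemma~\ref{lem:pairs} with $\scrG$ trivial. Integrability holds because $|r_a|\le2\ep_n$, $|\zeta(x)-\zeta(x-\theta)|\le C$, and so
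\[
 P_0f^j_a\le C\int\bigl(\eta(x-\theta)+\eta(x)\bigr)\,dx=2C.
\]
By the second bound in (\ref{eq:sing}), every interval of length $|\theta|$ has $P_0$-probability at most $C|\theta|^{\gamma\wedge1}$. Hence $\bar\eta=\eta_01_{(-\infty,T_n]}$ satisfies that bound too, and
\[
 n|P_0r_a|=n\Bigl|\int\zeta(y)\bigl(\bar\eta(y+\theta)-\bar\eta(y)\bigr)\,dy\Bigr|\le C\nu_n\ep_nD_n(\theta).
\]
Bounding $|r_a(x)|$ by the variation of $\zeta$ between $x-\theta$ and $x$ and using Fubini's theorem, we get
\[
 nP_0|r_a|\le C\nu_n\Gamma_nD_n(\theta),\qquad nP_0r_a^2\le C\tau_nD_n(\theta).
\]
On $x\le T_n$ we have $|\log(f_a^j/w_\theta)|\le\ep_n$. Since $w_\theta\ge1/100$, it follows that
\[
 \omega^j_{a,a'}\le C\bigl(\ep_n+|w_\theta-1|+|w_{\theta'}-1|\bigr)
\]
there. With $y_\theta=(q^*_\theta/p_0)^{1/2}$ we have $|w_\theta-1|\le2|y_\theta-1|+(y_\theta-1)^2$ and $nP_0(y_\theta-1)^2\le D_n(\theta)$. Use the Cauchy-Schwarz inequality on the linear terms and $|r_a|\le2\ep_n$ on the quadratic ones. This gives
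\[
 nP_0\bigl(|r_a|\omega^j_{a,a'}\bigr)\le C\bigl(\tau_n+\sqrt{\tau_n}+\ep_n\bigr)\bigl(D_n(\theta)+D_n(\theta')\bigr).
\]
The mixture bias is therefore at most $C\sqrt{\tau_n}$.
\end{example}

\section{Main results}
\label{sec:main}

We first collect the standing assumptions.
\begin{itemize}
\item[(i)] {\em Model assumptions}\\
A reference submodel and coordinates $A_n=\Theta_n\times Z_n$ are given, and the densities decompose as in (\ref{eq:decomp}).
\item[(ii)] {\em Prior assumptions}\\
On $A_n$ the prior has the form (\ref{eq:prior}), and the reference submodels are doubling for $\Pi_\Theta$.
\end{itemize}

\subsection{Main theorems}

Let $\Lambda_n$ be the probability measure on $Z_n$ proportional to $\exp(\sum_{i\le n}u_\zeta(X_i))\,d\Lambda(\zeta)$.

\begin{theorem}[Semiparametric posterior limit]
\label{thm:main}
In addition to the standing assumptions, suppose that:
\begin{itemize}
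\item[(i)] $\Pi_n(A_n)\convp1$;
\item[(ii)] $r$ has mixture bias at most $\delta_n$, where $\delta_n\to0$;
\item[(iii)] $n|\PP_ns_a|\le\sigma_nD_n(\theta)$ for all $a\in A_n$, where $\sigma_n=o_{P_0}(1)$ (this is void if $s=0$).
\end{itemize}
Then
\begin{equation}
 \label{eq:main}
 \|\Pi_n-\Pi_n^*\times\Lambda_n\|\le\Pi_n(A_n^c)+O_{P_0}(1)\bigl(\sqrt{\delta_n}+\sigma_n\bigr).
\end{equation}
In particular (\ref{eq:merge}) holds, and $\Pi_n(\theta\in B_n(\theta_0,M_n))\convp1$ for every $M_n\to\infty$. If the reference submodels are approximately least-favourable and $\Pi_\Theta$ is thick at $\theta_0$, the Bernstein-von~Mises limit (\ref{eq:bvm}) holds.
\end{theorem}

\begin{proof}
Put $\varphi=e^{-cD_n}L_n/W_n$, so that $0\le\varphi\le e^{-cD_n}$, and put $S(a)=n\PP_ns_a$. By (\ref{eq:prior}) and (\ref{eq:decomp}), the conditioned posterior $\Pi_n(\,\cdot\,|A_n)$ is the normalization of $\varphi e^S\mu_n^1$. The product $\Pi_n^*\times\Lambda_n$ is the normalization of $\varphi\mu_n^0$.

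On the event $\sigma_n\le c/2$, whose probability tends to one,
\[
 \varphi|e^S-1|\le\sigma_nD_ne^{-cD_n/2}\le\sigma_n/c.
\]
So the two unnormalized measures are at $L_1$-distance at most $\sigma_n/c+2\|\mu_n^1-\mu_n^0\|$. After normalization,
\[
 \|\Pi_n(\,\cdot\,|A_n)-\Pi_n^*\times\Lambda_n\|\le\frac{\sigma_n/c+2\|\mu_n^1-\mu_n^0\|}{\mu_n^0(\varphi)}.
\]
By (\ref{eq:ratio}),
\[
 1/\mu_n^0(\varphi)=\int e^{cD_n}W_n\,d\Pi_\Theta\Bigm/\int L_n\,d\Pi_\Theta=O_{P_0}(1).
\]
Pinsker's inequality and theorem~\ref{thm:factor} give $4E\|\mu_n^1-\mu_n^0\|^2\le EJ_n\le C\delta_n$. Conditioning on $A_n$ moves $\Pi_n$ by at most $\Pi_n(A_n^c)$, so (\ref{eq:main}) follows. The remaining assertions follow from (\ref{eq:ratio}) and lemma~\ref{lem:normal}.
\end{proof}

Of the hypotheses of theorem~7.1 in \cite{Kleijn}, stochastic LAN, domination, continuity of the integrated likelihood and the marginal rate have no counterpart here. Bounds on prior mass and entropy are one way to verify (i) \cite{GGV}, but they play no further role. Only the posterior itself must be localized, and not its conditional versions given $\theta$. If a LAN expansion holds uniformly on $A_n$, with remainder and $\kappa$ both $o_{P_0}(D_n)$, one may put the whole interaction into $s$ and take $r=0$. In this way the theorem includes the method of uniform expansions. In the next corollary, by contrast, $s$ does not depend on the data at all.

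\begin{corollary}[Semiparametric Bernstein-von~Mises, entropy-free]
\label{cor:regular}
Let the prior have the form (\ref{eq:prior}) with $\Pi_\Theta$ thick at $\theta_0$. Suppose that $Z_n$ contains a point $0$ such that the submodels $q^*_\theta=q_{\theta,0}$ are approximately least-favourable, and that $P_0(q_a>0)=1$ for all $a$. Put
\[
 \iota_a=\log\frac{q_{\theta,\zeta}\,p_0}{q_{\theta,0}\,q_{\theta_0,\zeta}}.
\]
Assume that $\Pi_n(A_n)\convp1$ and that, uniformly in $a\in A_n$:
\begin{itemize}
\item[(i)] $\kappa(a)+nP_0\iota_a=o(1+n\|\theta-\theta_0\|^2)$;
\item[(ii)] $\|e^{4|\log(q_a/p_0)|}-1\|_2\le\rho_n\le1$ and $\|\iota_a\|_2\le\rho_n'\|\theta-\theta_0\|$, where $\sqrt n\rho_n\rho_n'\to0$.
\end{itemize}
Then (\ref{eq:bvm}) holds.
\end{corollary}

\begin{proof}
Take $u_\zeta=\log(q_{\theta_0,\zeta}/p_0)$, $r_a=\iota_a-P_0\iota_a$ and $s_a=P_0\iota_a+\kappa(a)/n$. Condition (iii) of the theorem is then (i). Put $\lambda_a=|\log(q_a/p_0)|$. Since $\|\lambda_a\|_2\le\rho_n/4$, we have $|P_0\iota_a|\le\rho_n$. As $w_\theta$ lies between $q^*_\theta/p_0$ and $1$,
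\[
 |\log f_a^0|\le\lambda_{\theta,0}+\lambda_{\theta_0,\zeta},\qquad
 |\log f_a^1|\le\lambda_{\theta,0}+\lambda_a+\rho_n.
\]
Apply lemma~\ref{lem:pairs} with $\scrG$ trivial. The display gives the integrability condition. By convexity it also bounds $1+\omega^j_{a,a'}$ by $e^{2\rho_n}$ times an average of four functions $e^{4\lambda}$, so $\|\omega^j_{a,a'}\|_2\le C\rho_n$. Since $P_0r_a=0$, the left side of (\ref{eq:pairs}) is at most
\[
 Cn\rho_n\rho_n'\|\theta-\theta_0\|\le C\sqrt n\rho_n\rho_n'D_n(\theta).\qedhere
\]
\end{proof}

Condition (i) combines the ordinary no-bias condition with invariance of the prior, and it allows the two to cancel. If the log-likelihood ratios are bounded, $\rho_n$ can be taken comparable to the Hellinger radius of $A_n$. For $\rho_n'$ one can take the largest $L_2$-distance between the $\theta$-scores at $(\theta,\zeta)$ and $(\theta,0)$, when these scores exist and are continuous in $\theta$. If the two rates are of the same order, (ii) asks for $\rho_n=o(n^{-1/4})$.

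\subsection{Partial linear regression}

\begin{theorem}
\label{thm:plr}
In the partial linear model, let $Z_n$ satisfy (\ref{eq:plrZ}) and suppose that $\Pi_n(A_n)\convp1$. Assume (\ref{eq:prior}), with $\kappa(a)=o(1+n(\theta-\theta_0)^2)$ uniformly on $A_n$. If
\[
 \rho_n\bigl(1+\sqrt n\|g_n-g\|_2\bigr)\to0,
\]
then (\ref{eq:bvm}) holds with $\tilde\ell=\psi'(\xi)(U-g(V))$.
\end{theorem}
\begin{proof}
Combine theorem~\ref{thm:main} with the first example of subsection~\ref{sub:biasapp}.
\end{proof}

To illustrate the condition on $\kappa$, let $\Pi_H$ be the law of a series $\sum_jz_je_j$ with i.i.d.\ coefficients whose log-density is Lipschitz, and let $g_n=\sum_jg_{n,j}e_j$. Take for $\Lambda$ the prior law of $\eta-\eta_0$, restricted to $Z_n$. Then $|\kappa(a)|\le C|\theta-\theta_0|\sum_j|g_{n,j}|$, so it suffices that $\sum_j|g_{n,j}|=o(\sqrt n)$.

If $g_n=g$ is admissible, the theorem needs only $L_2$-consistency on a uniformly bounded set. For comparison, \cite[subsection~7.2]{Kleijn} assumes a Donsker class and normal errors, although it allows unbounded $U$. Walker (2023) \cite{CWalker} avoids the condition on the prior by modelling $g$ as well, and assumes the rate $o(n^{-1/4})$ and stochastic equicontinuity.

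\subsection{Singularities and support boundaries}

\begin{theorem}
\label{thm:loc}
In the location model, assume (\ref{eq:sing}) and (\ref{eq:locZ}), and suppose that $\Pi_n(A_n)\convp1$. If
\begin{equation}
 \label{eq:locrate}
 n^{(1-1/\gamma)_+}\Bigl(\ep_n(1+\Gamma_n)+\int_{T_n}^\infty\eta_0(x)\,dx\Bigr)\to0,
\end{equation}
then the marginal posterior for $\theta$ concentrates at rate $n^{-1/\gamma}$ and merges in total variation with the posterior $\Pi_n^*$ for known $\eta_0$.
\end{theorem}
\begin{proof}
Apply theorem~\ref{thm:main}. Condition (ii) was verified in subsection~\ref{sub:biasapp}, and (iii) follows from (\ref{eq:locs}) and Markov's inequality.
\end{proof}

The prior enters only through localization. For $\gamma\le1$ and bounded $\Gamma_n$, no nuisance rate is needed. The limit experiment does not matter, so densities with several jumps, or with poles, are covered although they are not LAE in general. As $\gamma$ increases to $2$, the required rate approaches $o(n^{-1/2})$, which posteriors do not normally attain. This agrees with the need for a condition on the prior in regular problems with loss of information.

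For monotone densities, localization comes for free. Fix $\alpha\in(-1,0]$, $T\ge0$, $0<b_-\le b_+$, and a non-decreasing $\varpi:[0,\infty)\to[0,\infty)$ with $\varpi(0+)=0$. Let $H$ consist of all probability densities
\[
 \eta(x)=x^\alpha e^{-v(x)}1_{\{x>0\}}
\]
for which $v$ is non-decreasing and right-continuous on $[0,\infty)$, $v(x)-v(0)\le\varpi(x)$, and
\[
 b_-(y-x)\le v(y)-v(x)\le b_+(y-x),\qquad T\le x\le y.
\]
On $[0,T]$ the function $v$ may be a step function or singular. Give $H$ the topology of weak convergence.

\begin{corollary}[Support boundary, arbitrary priors]
\label{cor:monotone}
Let $\eta_0\in H$ have continuous $v_0$, let $\Pi_\Theta$ be thick at $\theta_0$, and let $\Pi_H$ be any fixed prior with $\eta_0$ in its support. Then the conclusion of theorem~\ref{thm:loc} holds with $\gamma=1+\alpha$. If $\alpha=0$, the posterior of $h=n(\theta-\theta_0)$ merges in total variation with the distribution that has density
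\[
 \eta_0(0+)\,e^{\eta_0(0+)(h-\Delta_n)}1_{\{h\le\Delta_n\}},\qquad\Delta_n=n\bigl(\min_iX_i-\theta_0\bigr).
\]
\end{corollary}

The theorem of \cite[subsection~7.4]{Kleijn} and \cite[theorem~2.2]{KK} falls under the case $\alpha=T=0$, with a prior on continuously differentiable $v$.

\begin{proof}
Let $\theta_0=0$, extend each $v$ by $v(x)=v(0)$ for $x<0$, and put $\zeta=v_0-v$. Since $\eta_0$ decreases on $(0,\infty)$, its $L_1$-distance to its shift by $t>0$ is $2\int_0^t\eta_0$. The squared Hellinger distance lies between $\int_0^t\eta_0$ and this number. So (\ref{eq:sing}) holds with $\gamma=1+\alpha\le1$.

The normalization of $\eta$ bounds $|v(0)|$ uniformly, and hence $b_-x-C\le v(x)\le b_+x+C$ for $x\ge0$. We claim that if $P_{\theta_j,\eta_j}\to P_0$ weakly, then $\theta_j\to0$ and $v_j\to v_0$ locally uniformly. As $H$ is tight, the $\theta_j$ are bounded. By Helly's theorem, every subsequence has a further subsequence along which $\theta_j\to\theta$ and $v_j\to v$ pointwise. By dominated convergence, $\eta_0$ is the shift by $\theta$ of $x^\alpha e^{-v(x)}1_{\{x>0\}}$. So $\theta=0$ and $v=v_0$ almost everywhere. Monotonicity and the continuity of $v_0$ give equality on $(0,\infty)$, and the bound $\varpi$ gives it at $0$. Monotone functions that converge pointwise to a continuous limit converge locally uniformly. This proves the claim.

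For $-1\le\theta\le0$ and $x>0$ we have
\[
 |\log(p_0/p_{\theta,\eta})(x)|\le\log(1+1/x)+C(1+x),
\]
which is $P_0$-integrable. By the claim, the left side tends to zero pointwise as $\theta\uparrow0$ and $\eta\to\eta_0$. So every Kullback-Leibler neighbourhood of $P_0$ has positive prior mass. Schwartz's theorem \cite{Schwartz} states that the posterior mass of every weak neighbourhood of $P_0$ then tends to one.

By the claim, the posterior for $\theta$ is consistent, and for each fixed $l\ge1$ the posterior probability of
\[
 \sup_{x\le l+1}|\zeta(x)|\le\frac1{l\,(1+2\varpi(l+1))}
\]
tends to one. This remains true for $l=T_n$ if $T_n\to\infty$ slowly enough. Then (\ref{eq:locZ}) holds with $\Gamma_n=2\varpi(T_n+1)$ and $\ep_n(1+\Gamma_n)=1/T_n$, and theorem~\ref{thm:loc} applies.

Now let $\alpha=0$. Then $L_n(h/n)=e^{G_n(h)}1_{\{h<\Delta_n\}}$, where
\[
 G_n(h)=\sum_{i\le n}\bigl(v_0(X_i)-v_0(X_i-h/n)\bigr).
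\]
Let $F_0$ be the distribution function of $P_0$. Fubini's theorem and dominated convergence give
\[
 EG_n(h)=\int n\bigl(F_0(y+h/n)-F_0(y)\bigr)\,dv_0(y)\to h\int_0^\infty e^{-v_0}\,dv_0=h\,\eta_0(0+).
\]
The terms of $G_n(h)$ have one sign, and they tend to zero uniformly because $v_0$ is uniformly continuous. So the variance of $G_n(h)$ tends to zero. As $G_n$ is monotone, $G_n(h)\to h\eta_0(0+)$ in probability, uniformly on compact sets. Hence $\Pi_n^*$ and the exponential law merge after conditioning on $|h|\le M$, for every $M$. Both are tight in probability, by (\ref{eq:ratio}) and because $\Delta_n=O_{P_0}(1)$. The last assertion follows.
\end{proof}

\subsection{Sharpness of the conditions}

\begin{proposition}
\label{prop:sharp}
\mbox{}
\begin{itemize}
\item[(a)] For every $\ep>0$ there are a model and a fixed product prior for which (\ref{eq:bvm}) and (\ref{eq:merge}) fail, although all hypotheses of theorem~7.1 in \cite{Kleijn} hold, and those of theorem~\ref{thm:main} hold except that $\delta_n=\ep$.
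\item[(b)] Corollary~\ref{cor:regular} fails if $\rho_n$ and $\rho_n'$ are allowed to be of order $n^{-1/4}$, even when $\kappa=0$ and $P_0\iota_a=0$ for all $a$. In particular, it is not enough to impose (\ref{eq:nobias}) on point masses.
\item[(c)] For every $\eta_0$ that satisfies (\ref{eq:sing}) with $\gamma>1$, theorem~\ref{thm:loc} fails if the expression in (\ref{eq:locrate}) is only required to be bounded.
\end{itemize}
\end{proposition}
\begin{proof} See section~\ref{sec:proofs}. \end{proof}

The priors in (b) and (c) depend on $n$. As for (a), the proof of integral LAN in \cite{Kleijn} treats additive $o_{P_0}(1)$ errors in the integrated likelihood as relative errors. That step is not valid when the integrated likelihood itself tends to zero.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of lemma~\ref{lem:ref}]
The upper bound combines the affinity bound for convex sets, which goes back to Le~Cam, with sums of square roots of prior masses, as in Walker (2004) \cite{SWalker}. Put $y_\theta=(q^*_\theta/p_0)^{1/2}$, so that
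\[
 P_0y_\theta=1-\tfrac12d_H^2(Q^*_\theta,P_0),\qquad P_0(y_\theta-1)^2\le d_H^2(Q^*_\theta,P_0).
\]
Let $k_0=\log_2C_0$. Multiplying the radius of a ball by $t\ge1$ multiplies its prior mass by at most $C_0t^{k_0}$.

Consider points $\vartheta_j\in\Theta_n$ with mutual distances greater than one, and put $d_j=d_n(\vartheta_j,\theta_0)$. Let $t\ge1$. The balls $B_n(\vartheta_j,1/2)$ with $d_j\le t$ are disjoint and lie in $B_n(\theta_0,t+1/2)$, which in turn lies in each $B_n(\vartheta_j,5t/2)$. So there are at most $C_0(5t)^{k_0}$ of them. As $d_n$ is bounded, we may take the set of points finite and maximal. Partition $\Theta_n$ into measurable cells $B_j\subset B_n(\vartheta_j,1)$. Then $\Pi_\Theta(B_j)\le C_0(d_j+1)^{k_0}\pi_1$.

Let $N$ be a probability measure on $B_j$, and let $\bar Q$ have density $\bar q=N(q^*)$. Squared Hellinger distance is convex, so $\sqrt n\,d_H(\bar Q,Q^*_{\vartheta_j})\le1$, and therefore $\sqrt n\,d_H(\bar Q,P_0)\ge(d_j-1)_+$. We have $N(w)\ge1/100$ and $0\le w_\theta-y_\theta^2\le(1-y_\theta)^2/81$, so
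\[
 \sqrt{N(w)}\le\sqrt{\bar q/p_0}+\tfrac{10}{81}N\bigl((1-y)^2\bigr).
\]
It follows that
\[
 n\Bigl(1-P_0\sqrt{N(w)}\Bigr)\ge\tfrac12(d_j-1)_+^2-\tfrac18(d_j+1)^2\ge\tfrac14d_j^2-3.
\]
For a cell of positive mass, the ratio $\int_{B_j}W_i\,d\Pi_\Theta/\int_{B_j}W_{i-1}\,d\Pi_\Theta$ equals $N(w)(X_i)$ for an $N$ that depends only on $X_1,\ldots,X_{i-1}$. Successive conditioning gives, for $n/2\le m\le n$,
\[
 E\Bigl(\int_{B_j}W_m\,d\Pi_\Theta\Bigr)^{1/2}\le\Pi_\Theta(B_j)^{1/2}e^{3-d_j^2/8}.
\]
On $B_j$ we have $cD_n\le1+d_j^2/16$. The square root is subadditive, so the first expectation in (\ref{eq:updown}) is at most
\[
 \sum_jC_0^{1/2}(d_j+1)^{k_0/2}e^{4-d_j^2/16}.
\]
By the count above, this is bounded in terms of $C_0$.

For $z\ge1/10$ we have $\log z\ge1-1/z\ge(z-1)-10(z-1)^2$. Taking $z=y_\theta\vee\frac1{10}$ gives $\log w_\theta\ge2(y_\theta-1)-20(y_\theta-1)^2$, and so $P_0\log w_\theta\ge-21\,d_H^2(Q^*_\theta,P_0)$. Restricting the integral to $B_n(\theta_0,1)$ and applying Jensen's inequality proves the second bound in (\ref{eq:updown}).

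For $\theta\in B_n(\theta_0,\ep)$,
\[
 P_0^n\bigl(L_n(\theta)<\tfrac12\bigr)\le2\|P_0^n-(Q_\theta^*)^n\|\le2d_n(\theta,\theta_0)\le2\ep.
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-4\ep$ we have $L_n\ge1/2$ on at least half of the prior mass of $B$. This is (\ref{eq:denom}). Finally $\Pi_\Theta(B_n(\theta_0,\ep))\ge C_0^{-1}\ep^{k_0}\pi_1$ for $\ep\le1$, so (\ref{eq:ratio}) follows from (\ref{eq:updown}) and (\ref{eq:denom}).
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:normal}]
The prior mass of $B_n(\theta,t)$ is comparable to $(tn^{-1/2}\wedge t_n)^k$, which gives doubling. We use the following fact \cite[lemma~3.10.11]{vdVW}: if $\sqrt n(\sqrt{p_n}-\sqrt{p_0})\to\frac12f\sqrt{p_0}$ in $L_2$, then $P_0f=0$ and
\[
 \sum_{i\le n}\log(p_n/p_0)(X_i)=\GG_nf-\tfrac12P_0f^2+o_{P_0}(1).
\]
Put $Y_n(h)=\exp(h^T\GG_n\tilde\ell-\frac12h^T\tilde Ih)$. For each $h$, it follows that $L_n(\theta_0+h/\sqrt n)-Y_n(h)\to0$ in probability. These likelihood ratios have mean at most one and converge in law to a variable with mean one, so they are uniformly integrable. Hence the convergence holds in mean on each event $\{\|\GG_n\tilde\ell\|\le M'\}$, where $Y_n$ is bounded on compact sets. By Fubini's theorem and dominated convergence, for every $M$,
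\[
 \int_{\|h\|\le M}\bigl|L_n(\theta_0+h/\sqrt n)-Y_n(h)\bigr|\,dh\convp0.
\]
The function $Y_n$ is proportional to the density of $N_{\tilde\Delta_n,\tilde I^{-1}}$, and its integral over $\|h\|\le M$ is bounded away from zero in probability. As the prior is thick, the two distributions merge after conditioning on $\|h\|\le M$. Both are tight in probability, the reference posterior by (\ref{eq:ratio}).
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:pairs}]
Fix $M$ and $j$, and drop the index $j$. Put $g_a=f_ae^{-\bar u_a}$ and $k_a=e^{\bar u_a}/M(e^{\bar u})$. Then $k_a$ is $\scrG$-measurable, $k_a\le e^{2b}$ and $M(k)=1$. With $\bar g=M(kg)$,
\[
 \frac{M(rf)}{M(f)}=M(kr)+M\Bigl(kr\Bigl(\frac g{\bar g}-1\Bigr)\Bigr).
\]
For the first term we use
\[
 |P_0(k_ar_a)|=|P_0(k_aP_0(r_a|\scrG))|\le P_0\bigl(e^{2b}|P_0(r_a|\scrG)|\bigr).
\]
For the second, the map $z\mapsto\max(g_a/z,z/g_a)$ is convex on $(0,\infty)$, so Jensen's inequality gives
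\[
 \Bigl|\frac{g_a}{\bar g}-1\Bigr|\le\max\Bigl(\frac{g_a}{\bar g},\frac{\bar g}{g_a}\Bigr)-1
 \le\int\omega_{a,a'}\,k_{a'}\,dM(a').
\]
Thus $n|\beta(M)|$ is at most the integral of the left side of (\ref{eq:pairs}) against $M\times M$. This proves (\ref{eq:nobias}). The same decomposition with $|r|$ in place of $r$ bounds $P_0(M(|r|f)/M(f))$ by
\[
 \sup_aP_0(e^{2b}|r_a|)+\delta_n(1+2n)/n<\infty,
\]
which also justifies the use of Fubini's theorem.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:factor}]
The normalizing constants of the $\mu^j_m$ are positive. They are finite almost surely, because $D_n$ and $P_0f^j_a$ are bounded in $a$. By Bayes' formula,
\[
 \int r_a(X_m)\,d\mu_m^j(a)=\frac{\mu_{m-1}^j(rf^j)}{\mu_{m-1}^j(f^j)}(X_m),
\]
and likewise for $|r|$. Since $X_m$ is independent of $\mu^j_{m-1}$, the left side is integrable, with mean $E\beta^j(\mu^j_{m-1})$. The measure $\mu_m^j$ is symmetric in $X_1,\ldots,X_m$, so the same holds with any $X_i$, $i\le m$, in place of $X_m$.

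The logarithm of $d\mu_m^1/d\mu_m^0$ is $R_m(a)=\sum_{i\le m}r_a(X_i)$, up to a term that does not depend on $a$. That term cancels in the symmetrized divergence, and so
\[
 J_m=\mu_m^1(R_m)-\mu_m^0(R_m).
\]
Taking expectations proves (\ref{eq:identity}). Put $x^j_m=E\mu_m^j(D_n)$. By (\ref{eq:nobias}),
\begin{equation}
 \label{eq:Jbound}
 EJ_m\le\delta_n(x^0_{m-1}+x^1_{m-1}).
\end{equation}

It remains to bound $x^0_{n-1}$ and $x^1_{n-1}$. This is the step that produces the marginal rate. Let $m_0=\lceil n/2\rceil$. For $m_0\le m\le n$, (\ref{eq:updown}) and Jensen's inequality give
\[
 E\log\mu_m^0(e^{cD_n})\le E\log\frac{\int e^{2cD_n}W_m\,d\Pi_\Theta}{\int W_m\,d\Pi_\Theta}\le2\log C+21=:C_1.
\]
We use the entropy inequality $\mu(F)\le K(\mu,\nu)+\log\nu(e^F)$, with $F=cD_n$ and $\nu=\mu_m^0$. For $\mu=\mu_m^0$ it gives $x_m^0\le C_1/c$. For $\mu=\mu_m^1$ it gives $cx^1_m\le EJ_m+C_1$. With (\ref{eq:Jbound}) and $\delta_n\le c/2$, we obtain
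\[
 x_m^1\le\tfrac12x^1_{m-1}+\frac{3C_1}{2c},\qquad m_0<m\le n.
\]
Start from the trivial bound $x^1_{m_0}\le1+2n$. Iteration yields
\[
 x_{n-1}^1\le(1+2n)2^{m_0+1-n}+3C_1/c,
\]
which is bounded in $n$. Now (\ref{eq:Jbound}) with $m=n$ completes the proof.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:sharp}]
(a) Let $X$ be bivariate normal with mean $(\theta,\theta+\eta)$ and identity covariance. Take $\Theta=(-1,1)$, $H=[-2,2]$ and $\theta_0=\eta_0=0$. Let $\Pi_\Theta$ be uniform, and let $\Pi_H$ have density proportional to $\exp(\ep\sin\log|\eta|)$. The submodel $\eta=-\theta$ is least-favourable, $\tilde\ell$ is the first coordinate of $X$, and $\tilde I=1$.

Write $(z_1,z_2)=n^{-1/2}\sum_iX_i$, which is standard normal, and let $\phi$ be the standard normal density. The posterior density of $h=\sqrt n\theta$ on $|h|<\sqrt n$ is proportional to
\begin{equation}
 \label{eq:cex}
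 \phi(h-z_1)\int_{|y|\le2\sqrt n}\phi(z_2-h-y)\exp\bigl(\ep\sin(\log|y|-\tfrac12\log n)\bigr)\,dy.
\end{equation}
Along $n=\lfloor e^{4\pi l}\rfloor$, $l\to\infty$, and for fixed $(z_1,z_2)$, this converges in $L_1$ to $\phi(h-z_1)\Psi(z_2-h)$. Here $\Psi$ is the convolution of $\phi$ with $\exp(\ep\sin\log|y|)$. It is not constant, because the normal location family is complete. So the limit is never $N_{z_1,1}$, and (\ref{eq:bvm}) fails.

We check the hypotheses of \cite[theorem~7.1]{Kleijn} with the rate $\rho_n=n^{-1/5}$. In the coordinate $\zeta=\theta+\eta$, the log-likelihood ratio along every translate of the submodel is exactly $hz_1-h^2/2$. This gives stochastic LAN and domination. The integrated likelihood is continuous. For fixed $M$,
\[
 \sup_{|h|\le M}-\log\frac{p_{h/\sqrt n,\eta}}{p_0}(x)=-\eta x_2+\tfrac12\eta^2+O\bigl(n^{-1/2}(1+\|x\|)\bigr).
\]
For $|\eta|\le\rho_n/2$ and large $n$, the first two moments of this function are at most $\rho_n^2$. That interval has prior mass of order $\rho_n$, which gives condition (i) there. The covering numbers are $O(1/\rho_n)$, which gives (ii). The Hellinger ratio in (iii) is $O(n^{-1/2}/\rho_n)$. The marginal rate (iv) follows from (\ref{eq:cex}), whose last factor lies between $e^{-\ep}$ and $e^\ep$.

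For theorem~\ref{thm:main}, take $t_n=n^{-1/5}$, $Z_n=[-1,1]$, $\Lambda$ a multiple of Lebesgue measure, $\kappa=\ep\sin\log|\zeta-\theta|$ (zero if $\zeta=\theta$), $r=\kappa/n$ and $s=0$. Then $\Pi_n(A_n)\convp1$ and $n|\beta^j(M)|\le\ep$. By lemma~\ref{lem:normal}, (\ref{eq:merge}) fails together with (\ref{eq:bvm}).

(b) Let $V$ be uniform on $[0,1]$. Given $V$, let $Y$ and $Y'$ be independent and normal, with means $\eta_1(V)$ and $\eta_2$ and variances $1/(1+\theta)$ and $1/(1-\theta)$. The true values of $\theta$, $\eta_1$ and $\eta_2$ are zero. Then $\tilde\ell=(Y'^2-Y^2)/2$ and $\tilde I=1$. Let $\Pi_\Theta$ be uniform on $(-\frac12,\frac12)$ and put $\ep_n=n^{-1/4}$. Under the nuisance prior, $\eta_2=\ep_n$, and $\eta_1=\pm\ep_n$ with independent fair signs on $n^3$ intervals of equal length.

Take $\zeta=(\eta_1,\eta_2)$ and $t_n=\ep_n$, and let $Z_n$ consist of $0$ and the support of this prior. Then $\kappa=0$, and for $\zeta\ne0$,
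\[
 \iota_a=\theta\bigl(\eta_1(V)Y-\ep_nY'\bigr).
\]
So $P_0\iota_a=0$, and $\rho_n$ and $\rho_n'$ can be taken of order $\ep_n$.

With probability at least $1-1/n$, no interval contains two of the $V_i$. On that event, averaging over the signs shows that the posterior density of $h=\sqrt n\theta$ is proportional to
\[
 \exp\Bigl(h\tilde\Delta_n+\tfrac n2\log(1-h^2/n)+G_n(h/\sqrt n)-G_n(0)\Bigr),
\]
where
\[
 G_n(\theta)=\sum_{i\le n}\bigl(\log\cosh((1+\theta)\ep_nY_i)-\theta\ep_nY_i'\bigr).
\]
Since $|\tanh y-y|\le|y|^3$, we have $G_n'(\theta)=\sqrt n(1+\theta+o_{P_0}(1))$ uniformly in $\theta$. The exponent is therefore $h(\tilde\Delta_n+1)-h^2/2+o_{P_0}(1)$ on compact sets. With probability tending to one, it is at most $h\tilde\Delta_n+2|h|-h^2/2$ everywhere. So the posterior of $h$ merges with $N_{\tilde\Delta_n+1,1}$. Hence $\Pi_n(A_n)\convp1$, but (\ref{eq:bvm}) fails.

(c) Let $\theta_0=0$, and let $\Pi_\Theta$ be uniform on $[-t_0,t_0]$. As $\eta_0$ is not constant, there is a smooth function $\chi$ of compact support with $P_0\chi'=1$. Let $\Pi_H$ be the point mass at the density proportional to $\eta_0\exp(\chi/\nu_n)$, where $\nu_n=n^{1-1/\gamma}$. Then (\ref{eq:locZ}) holds with $T_n=\infty$ and with $\ep_n$ and $\Gamma_n$ of order $1/\nu_n$. So the expression in (\ref{eq:locrate}) is bounded, and $\Pi_n(A_n)=1$.

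In terms of $h=n^{1/\gamma}\theta$, the density of the marginal posterior relative to $\Pi_n^*$ is proportional to
\[
 \exp\Bigl(\nu_n^{-1}\sum_{i\le n}\bigl(\chi(X_i-\theta)-\chi(X_i)\bigr)\Bigr)=e^{-h+o_{P_0}(1)},
\]
uniformly on compact sets. Fix a small $\ep>0$. By (\ref{eq:updown}) and (\ref{eq:denom}), with probability at least $1/2$, both $\{\ep\le h\le2\ep\}$ and $\{-2\ep\le h\le-\ep\}$ have $\Pi_n^*$-mass above a positive constant. Passing from $\Pi_n^*$ to the posterior multiplies the ratio of the first mass to the second by at most $e^{-2\ep+o_{P_0}(1)}$. This is incompatible with (\ref{eq:merge}).
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{Aminian} {\sc G. Aminian, Y. Bu, L. Toni, M. Rodrigues} and {\sc G. Wornell,} {\it Characterizing the generalization error of Gibbs algorithm with symmetrized KL information,} arXiv:2107.13656 (2021).

\bibitem{BK} {\sc P. Bickel} and {\sc B. Kleijn,} {\it The semiparametric Bernstein-von Mises theorem,} Ann. Statist. {\bf 40} (2012), 206--237.

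\bibitem{BRSM} {\sc N. Bochkina, J. Rousseau, J.-B. Salomond} and {\sc J. van der Molen Moris,} {\it Semiparametric Bernstein-von Mises theorem for LAE models under a mixture prior,} presented at O'Bayes, Warwick (2019), with a discussion by R. Casarin.

\bibitem{BE} {\sc O. Bousquet} and {\sc A. Elisseeff,} {\it Stability and generalization,} J. Mach. Learn. Res. {\bf 2} (2002), 499--526.

\bibitem{Castillo} {\sc I. Castillo,} {\it A semiparametric Bernstein-von Mises theorem for Gaussian process priors,} Probab. Theory Related Fields {\bf 152} (2012), 53--99.

\bibitem{CastilloBias} {\sc I. Castillo,} {\it Semiparametric Bernstein-von Mises theorem and bias, illustrated with Gaussian process priors,} Sankhy\=a A {\bf 74} (2012), 194--221.

\bibitem{CR} {\sc I. Castillo} and {\sc J. Rousseau,} {\it A Bernstein-von Mises theorem for smooth functionals in semiparametric models,} Ann. Statist. {\bf 43} (2015), 2353--2383.

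\bibitem{FNV} {\sc S. Franssen, J. Nguyen} and {\sc A. van der Vaart,} {\it The Bernstein-von Mises theorem for semiparametric mixtures,} arXiv:2412.00219 (2024).

\bibitem{GGS} {\sc S. Ghosal, J. Ghosh} and {\sc T. Samanta,} {\it On convergence of posterior distributions,} Ann. Statist. {\bf 23} (1995), 2145--2152.

\bibitem{GGV} {\sc S. Ghosal, J. Ghosh} and {\sc A. van der Vaart,} {\it Convergence rates of posterior distributions,} Ann. Statist. {\bf 28} (2000), 500--531.

\bibitem{GvdV} {\sc S. Ghosal} and {\sc A. van der Vaart,} {\it Fundamentals of nonparametric Bayesian inference,} Cambridge University Press, Cambridge (2017).

\bibitem{IH} {\sc I. Ibragimov} and {\sc R. Has'minskii,} {\it Statistical estimation: asymptotic theory,} Springer, New York (1981).

\bibitem{Klaassen} {\sc C. Klaassen,} {\it Consistent estimation of the influence function of locally asymptotically linear estimators,} Ann. Statist. {\bf 15} (1987), 1548--1562.

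\bibitem{Kleijn} {\sc B. Kleijn,} {\it Semiparametric posterior limits,} arXiv:1305.4836 (2013).

\bibitem{KK} {\sc B. Kleijn} and {\sc B. Knapik,} {\it Semiparametric posterior limits under local asymptotic exponentiality,} arXiv:1210.6204 (version of December 2013).

\bibitem{MvdV} {\sc A. Magra} and {\sc A. van der Vaart,} {\it Efficient Bayesian inference in strictly semi-parametric linear inverse problems,} arXiv:2602.00901 (2026).

\bibitem{RR} {\sc V. Rivoirard} and {\sc J. Rousseau,} {\it Bernstein-von Mises theorem for linear functionals of the density,} Ann. Statist. {\bf 40} (2012), 1489--1523.

\bibitem{Rosa} {\sc P. Rosa,} {\it Semiparametric Bernstein-von Mises theorems from Stein's method,} arXiv:2609.37939 (2026).

\bibitem{Schwartz} {\sc L. Schwartz,} {\it On Bayes procedures,} Z. Wahrsch. Verw. Gebiete {\bf 4} (1965), 10--26.

\bibitem{vdVW} {\sc A. van der Vaart} and {\sc J. Wellner,} {\it Weak convergence and empirical processes,} Springer, New York (1996).

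\bibitem{CWalker} {\sc C. Walker,} {\it Parametrization, prior independence, and the semiparametric Bernstein-von Mises theorem for the partially linear model,} arXiv:2306.03816 (2023).

\bibitem{SWalker} {\sc S. Walker,} {\it New approaches to Bayesian consistency,} Ann. Statist. {\bf 32} (2004), 2028--2043.

\bibitem{YCD} {\sc Y. Yang, G. Cheng} and {\sc D. Dunson,} {\it Semiparametric Bernstein-von Mises theorem: second order studies,} arXiv:1503.04493 (2015).

\end{thebibliography}
\end{document}
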